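# How Close Can One Observation Get? A Sharp One-Bit Bound for Every Family with Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Poisson distribution can be learnt from a single count with bounded expected Kullback–Leibler divergence, however large its mean. We identify a general reason for this and determine the best universal constant. For every family with monotone likelihood ratio there is a model, built from one observation, whose expected divergence from the source is at most one bit at every parameter value. No smoothness, moment or compactness assumption is needed. For the standard families the model is Fisher's fiducial predictive distribution, which extends the Audic–Claverie model. The constant is attained by uniform sources and approached by overdispersed counts. For every one-parameter exponential family it follows that $n$ observations suffice to learn the source to within $2/n$ bits. We also prove a universal bound of order $1/n$ for all families with monotone likelihood ratio. No finite bound exists under stochastic ordering alone, or for exponential families with two parameters.

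**Keywords:** unreplicated data; monotone likelihood ratio; exponential family; fiducial prediction; expected Kullback–Leibler divergence

## 1. Introduction

When replicates are unavailable, a distribution has to be inferred from one draw. Audic and Claverie [1] proposed a way to do this for Poisson counts of gene expression. Tiňo [2,3] asked how close such a model can get to its source, and found that the expected Kullback–Leibler divergence stays bounded and tends to half a bit for large means. With no observation the worst-case divergence is infinite, so the first count makes a qualitative difference.

That analysis rests on explicit Poisson formulas. It leaves two questions open.

1. Which property of a family makes learning from one observation possible? Real counts are often not Poisson, and a calculation for one family says nothing about the next.
2. Is there a bound that does not depend on the family, and if so, what is the best one?

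We show that a monotone likelihood ratio [4] is sufficient, and that the best bound is exactly **one bit** (Theorems 5 and 6). The class includes all one-parameter exponential families, all log-concave location families, the hypergeometric and noncentral chi-square families, and families with moving support such as the uniform distributions on $(0,\theta]$. An equivalent statement is that, under any prior, a second observation adds at most one bit to the information that the first carries about the parameter. In this form the result also gives bounds at every sample size (Theorems 7 and 8).

Section 2 fixes the setting and reviews earlier work. Section 3 constructs the model. Section 4 proves two inequalities for functions on the unit square, and Section 5 deduces the one-bit bound from them. Examples and lower bounds follow in Section 6, larger samples in Section 7, and conclusions in Section 8.

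## 2. Learning from One Observation—Setting and Known Results

Logarithms are natural, so one bit is $\log 2$.

### 2.1. The Audic–Claverie Model

Averaging Poisson distributions over the posterior of the mean $\lambda$, given a count $x$ and a flat prior, yields

$$P_{AC}(y|x)=\frac{1}{2^{x+y+1}}\binom{x+y}{x}$$

Let $\mathcal E(\lambda)$ be its expected divergence from the Poisson source with mean $\lambda$.

**Theorem 1** [2,3] *As $\lambda\to\infty$, $\mathcal E(\lambda)=\frac12\log2+O(1/\lambda)$.*

The half bit is a large-mean statement. If $X,Y$ are independent counts from the source, then $2P_{AC}(y|x)$ is the probability that $Y=y$ given $X+Y=x+y$. Hence $\mathcal E(\lambda)=\log 2-I(Y;X+Y)$, where $I$ is mutual information, and $\mathcal E(\lambda)$ tends to one bit as $\lambda\to0$. Other priors do better. Li [6] showed that the Jeffreys prior stays below $0.52$ bit and that no model has a worst case below $0.5$ bit; see also [7].

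### 2.2. Ordered Families and Minimax Divergence

Let $P_\theta$, $\theta\in\Theta\subseteq\mathbb R$, be distributions on $\mathbb R$ with densities $f_\theta$ relative to a $\sigma$-finite measure $\mu$. We call the family *ordered* if it has monotone likelihood ratio, that is,

$$f_\theta(x)f_{\theta'}(y)\ \ge\ f_\theta(y)f_{\theta'}(x)\qquad\text{whenever }\theta<\theta',\ x<y \tag{1}$$

The densities may vanish. A standard consequence of (1) is that $P_\theta$ is stochastically increasing in $\theta$.

A *model* is a Markov kernel $Q$ that maps $n$ independent observations $X^n$ to a distribution for $m$ further observations $Y^m$. Its expected divergence and the minimax divergence of the family are

$$\mathcal E(\theta;Q)=E_\theta\, D_{KL}\big[P_\theta^{m}\,\|\,Q(\cdot|X^n)\big],\qquad R(n,m)=\inf_Q\sup_\theta\mathcal E(\theta;Q)$$

We use the following conditional form of the redundancy–capacity theorem (compare [8,9]). Appendix A proves it in the generality we need.

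**Theorem 2** *For any dominated family on $\mathbb R$ and any prior on $\theta$, $R(n,m)\ge I(\theta;Y^m|X^n)$. The supremum of the right side over finitely supported priors equals $R(n,m)$, and the infimum defining $R(n,m)$ is attained.*

### 2.3. Bounds for Other Families

Minimax models are known for location and scale families through invariance [10]. Uniform bounds are known for particular families, notably the multinomial and the Gaussian [11,12]. The lack of general bounds at a fixed sample size has been pointed out for Bayesian predictors [13] and for plug-in estimators in exponential families [14]. We know of no earlier finite bound on $R(1,1)$ that covers all one-parameter exponential families.

The closest sharp result is the inequality

$$h(X-Y)\le h(X)+\log2 \tag{2}$$

for the differential entropy of independent copies of a log-concave variable. It was conjectured by Madiman and Kontoyiannis [15] and recently proved by Han, Zhan, Zhou and Zhu; see [16,17] for accounts, further proofs, and multivariate and integer-valued versions. Section 6 shows that (2) is the special case of our theorem for location families. Those proofs rely on translation structure, which an ordered family need not have.

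## 3. Generalized $P_{AC}(y|x)$ for Ordered Families

A flat prior has no intrinsic meaning in a general family. However, the Audic–Claverie posterior can be described without one, since

$$e^{-\lambda}\frac{\lambda^x}{x!}=-\frac{d}{d\lambda}P_\lambda(X\le x)$$

The right side is Fisher's fiducial density [5]. To treat atoms symmetrically we use the customary half correction [18] and put

$$F_\theta(x)=P_\theta(X<x)+\tfrac12P_\theta(X=x)$$

This is nonincreasing in $\theta$.

Call an ordered family *complete* if the following hold.

- $\Theta$ is an interval and $\theta\mapsto P_\theta$ is continuous in total variation.
- For all $x$ outside a set that is null for every $P_\theta$, $F_\theta(x)$ tends to $1$ at the lower end of $\Theta$ if that end is not in $\Theta$, and to $0$ at the upper end if that end is not in $\Theta$.

For such a family there is a probability measure $\nu_x$ on $\Theta$ with distribution function $1-F_\theta(x)$ at all interior points. It may have atoms at the endpoints. The generalized model is

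$$P_F(\cdot|x)=\int P_\theta\ \nu_x(d\theta) \tag{3}$$

Predictive distributions of this kind are classical [18,19], and fiducial procedures are known to be optimal among equivariant ones in group models [20]. Our contribution is a bound on their divergence in the absence of any group.

For a finite ordered family $P_1,\dots,P_k$ we use a trapezoidal version of (3):

$$P_T(\cdot|x)=\sum_{i=1}^k\omega_i(x)P_i,\qquad \sum_{j\le i}\omega_j(x)=1-\frac{F_i(x)+F_{i+1}(x)}2\quad(1\le i<k) \tag{4}$$

with total weight one. If $F$ is set to $1$ before the first index and to $0$ after the last, then for every $i$

$$\omega_i(x)\ \ge\ \tfrac12\big(F_{i-1}(x)-F_{i+1}(x)\big)\ \ge\ 0 \tag{5}$$

## 4. Two Inequalities on the Unit Square

In the quantile scale of the true source, the parameter values above the true one will contribute a function of the following kind.

Call $K:(0,1)^2\to[0,\infty)$ a *right kernel* if

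$$K(u,v)=1+\int_0^u w(t,v)\,dt \tag{6}$$

where

- $w$ is integrable over the square and in each variable separately;
- $w(u,v)=-w(v,u)$;
- for each $u$, the function $w(u,\cdot)$ is nonnegative and nondecreasing on $(u,1)$.

Call $K$ a *left kernel* if $K(1-u,1-v)$ is a right kernel. Every right kernel satisfies

$$K(u,\cdot)\ \text{ is at least }1\text{ and nondecreasing on }[u,1) \tag{7}$$

$$\int_0^z\big(K(u,v)-1\big)\,dv\le0\qquad\text{for }z\le u \tag{8}$$

Property (7) is immediate from (6). For (8), the integral of $w$ over $(0,z)^2$ vanishes by antisymmetry, and $w(t,v)\le0$ when $v<z<t$.

Write $J(K)=\int_0^1\!\int_0^1\log K(u,v)\,du\,dv$. Since $K$ is integrable, $J(K)$ is well defined in $[-\infty,\infty)$.

**Theorem 3** *Every right or left kernel satisfies $J(K)\ge0$.*

Proof: By reflection we may assume that $K$ is a right kernel. Fix $u$, put $a(u)=K(u,u)\ge1$, and for $v>u$ define

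$$j(v)=\frac{w(u,v)}{a(u)},\qquad \rho(v)=\frac{K(u,v)}{a(u)}$$

Both functions are nondecreasing, with $j\ge0$ and $\rho\ge1$. Antisymmetry gives

$$K(v,u)=a(u)\Big(1-\int_u^v j(t)\,dt\Big) \tag{9}$$

Since $K\ge0$, we have $\int_u^1j\le1$. Therefore $j$ is a mixture of uniform densities on intervals $(b,1)$. That is, for almost all $v$,

$$j(v)=\int\frac{\mathbf 1\{v>b\}}{1-b}\,\beta(db)$$

where $\beta$ is a measure on $[u,1)$ of total mass $|\beta|\le1$. It follows that

$$1-\int_u^vj(t)\,dt=(1-|\beta|)+\int\min\Big(1,\frac{1-v}{1-b}\Big)\beta(db)$$

By concavity of the logarithm,

$$\begin{aligned}\int_u^1\log\Big(1-\int_u^vj\Big)dv&\ge\int\!\!\int_b^1\log\frac{1-v}{1-b}\,dv\,\beta(db)\\&=-\int(1-b)\,\beta(db)=-\int_u^12(1-v)j(v)\,dv\end{aligned} \tag{10}$$

Next let $\varphi=1-1/\rho$. It is nondecreasing and $0\le\varphi\le\log\rho$. The function $2(1-v)/(1-b)$ is decreasing and has average $1$ on $(b,1)$. Chebyshev's integral inequality thus gives

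$$\begin{aligned}\int_u^12(1-v)j(v)\varphi(v)\,dv&=\int\!\!\int_b^1\frac{2(1-v)}{1-b}\varphi(v)\,dv\,\beta(db)\\&\le\int\!\!\int_b^1\varphi(v)\,dv\,\beta(db)\le\int_u^1\log\rho(v)\,dv\end{aligned} \tag{11}$$

Combining (9), (10) and (11), and using $j(1-\varphi)=w(u,\cdot)/K(u,\cdot)$, we obtain

$$\int_u^1\big[\log K(u,v)+\log K(v,u)\big]dv\ \ge\ 2(1-u)\log a(u)-\int_u^12(1-v)\frac{w(u,v)}{K(u,v)}\,dv \tag{12}$$

Now integrate over $u$. The left side gives $J(K)$. The first term on the right has a finite integral, because $(1-u)\log a(u)\le\int_u^1K(u,v)\,dv$ by (7). By (6),

$$\int_0^v\frac{w(u,v)}{K(u,v)}\,du=\log a(v)$$

Tonelli's theorem then shows that the two terms on the right of (12) have the same integral. Hence $J(K)\ge0$. □

Parameter values on both sides of the true one enter the model together. The next theorem shows that their interaction can only help.

**Theorem 4** *If $K^+$ is a right kernel and $K^-$ is a left kernel, then*

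$$J(K^++K^--1)\ \ge\ J(K^+)+J(K^-)\ \ge\ 0$$

Proof: By Theorem 3, $\log K^+$ and $\log K^-$ are integrable. Put $K=K^++K^--1$ and consider the triangle $v<u$. By the reflected form of (7), $K^-(u,\cdot)$ is at least $1$ and nonincreasing on $(0,u)$. So $\kappa=1-1/K^-$ takes values in $[0,1)$ and is nonincreasing in $v$.

Since $K/K^-=(1-\kappa)K^++\kappa$, concavity of the logarithm gives

$$\log K\ \ge\ \log K^-+(1-\kappa)\log K^+\ \ge\ \log K^-+\log K^+-\kappa\,(K^+-1)$$

For fixed $u$ and $c\in(0,1)$, the set $\{v<u:\kappa(u,v)>c\}$ is an interval with endpoints $0$ and some $z_c\le u$. By (8),

$$\int_0^u\kappa\,(K^+-1)\,dv=\int_0^1\!\!\int_0^{z_c}(K^+-1)\,dv\,dc\le0$$

Thus the integral of $\log K$ over the triangle is at least that of $\log K^++\log K^-$. The reflection $(u,v)\mapsto(1-u,1-v)$ exchanges the two triangles and the two kinds of kernel, so the same holds on the triangle $v>u$. Adding the two inequalities and applying Theorem 3 completes the proof. □

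## 5. Expected Divergence of the Generalized Model from the True Source

**Theorem 5** *Every ordered family has a model $Q$, based on one observation, such that*

$$E_\theta\,D_{KL}\big[P_\theta\,\|\,Q(\cdot|X)\big]\le\log2\qquad\text{for all }\theta\in\Theta$$

*One may take $Q=P_T$ if the family is finite, and $Q=P_F$ if it is complete.*

Proof: We begin with a finite family. Number its members $-r,\dots,s$ in increasing order, with $P_0$ the true source. Let $X,Y\sim P_0$ and a uniform variable $\tau$ on $(0,1)$ be independent. Put

$$F_i(x,\tau)=P_i\big((-\infty,x)\big)+\tau P_i(\{x\}),\qquad F_{-r-1}=1,\qquad F_{s+1}=0$$

These numbers are nonincreasing in $i$, and their averages over $\tau$ are the $F_i(x)$. By (5) and Jensen's inequality,

$$\mathcal E(0;P_T)\le\log2-E\log Z,\qquad Z=\sum_{i=-r}^s\big(F_{i-1}(X,\tau)-F_{i+1}(X,\tau)\big)\frac{f_i(Y)}{f_0(Y)} \tag{13}$$

It remains to prove $E\log Z\ge0$.

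*Passing to the quantile scale.* Let $x(u)$ be the quantile function of $P_0$. The variable $U=F_0(X,\tau)$ is uniform and $X=x(U)$ almost surely. We may take $Y=x(V)$ with $V$ an independent uniform variable. For almost all $u$ we have $f_0(x(u))>0$, and there we define

$$g_i(u)=\frac{f_i(x(u))}{f_0(x(u))}$$

Then $g_0=1$ and $\int_0^1g_i\le1$. By (1), $g_i$ is nondecreasing for $i>0$ and nonincreasing for $i<0$. Take right-continuous versions on all of $(0,1)$. They inherit from (1) the inequality

$$g_i(t)g_{i+1}(v)\ge g_{i+1}(t)g_i(v)\qquad(t<v) \tag{14}$$

Suppose $i>0$, $f_0(x)>0$ and $x'<x$. By (1), $f_0(x')=0$ forces $f_i(x')=0$. So on $(-\infty,x]$ the measure $P_i$ has density $f_i/f_0$ relative to $P_0$. The same holds on $[x,\infty)$ for $i<0$. Changing variables, we get almost surely

$$\begin{aligned}F_i(X,\tau)&=G_i(U), & G_i(u)&=\int_0^ug_i &&(0\le i\le s)\\ 1-F_i(X,\tau)&=\bar G_i(U), & \bar G_i(u)&=\int_u^1g_i &&(-r\le i\le0)\end{aligned} \tag{15}$$

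Set $G_{s+1}=\bar G_{-r-1}=0$. Then $Z=K^+(U,V)+K^-(U,V)-1$, where

$$\begin{aligned}K^+(u,v)&=1-G_1(u)+\sum_{i=1}^s\big(G_{i-1}(u)-G_{i+1}(u)\big)g_i(v)\\K^-(u,v)&=1-\bar G_{-1}(u)+\sum_{i=-r}^{-1}\big(\bar G_{i+1}(u)-\bar G_{i-1}(u)\big)g_i(v)\end{aligned}$$

*Identifying the kernels.* By (15) and continuity, $G_i(u)$ is nonincreasing in $i$ for every $u$. Hence $K^+\ge0$. Regrouping the sum shows that $K^+$ has the form (6) with

$$w(t,v)=\sum_{i=0}^{s-1}\big[g_i(t)g_{i+1}(v)-g_{i+1}(t)g_i(v)\big]$$

This function is antisymmetric and has the required integrability. Fix $t$ and consider the $i$th term for $v>t$. If $g_i(t)=0$, the term vanishes by (14). Otherwise $g_i>0$ on $[t,1)$, and the term equals

$$g_i(t)\,g_i(v)\left[\frac{g_{i+1}(v)}{g_i(v)}-\frac{g_{i+1}(t)}{g_i(t)}\right]$$

By (14) this is a product of nonnegative nondecreasing functions of $v$. Thus $K^+$ is a right kernel. The same argument applied to the functions $g_{-i}(1-u)$ shows that $K^-$ is a left kernel. Theorem 4 gives $E\log Z\ge0$, which settles the finite case.

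*Infinite families.* By the finite case, $I(\theta;Y|X)\le\log2$ for every finitely supported prior. Theorem 2 then supplies the required $Q$.

Finally, suppose the family is complete and fix the true value $\theta_0$. Take increasing finite grids that contain $\theta_0$ and whose union is dense in $\Theta$. At each interior $\theta$, the cumulative weights in (4) converge to $1-F_\theta(x)$. So the mixing measures converge weakly to $\nu_x$, and $P_T(\cdot|x)$ converges weakly to $P_F(\cdot|x)$. Lower semicontinuity of the divergence and Fatou's lemma give $\mathcal E(\theta_0;P_F)\le\log2$. □

By Theorem 2 and the chain rule, two replicates $X,Y$ from an ordered family satisfy, under every prior,

$$I(\theta;X,Y)\le I(\theta;X)+\log2,\qquad I(\theta;Y)\le I(X;Y)+\log2 \tag{16}$$

For predicting a replicate, exact knowledge of the parameter is therefore worth at most one bit more than a single observation.

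## 6. Examples and Sharpness

The following families are complete, so Theorem 5 applies to the explicit models shown.

*Poisson counts*, $\lambda\ge0$. Here $P_F(y|x)=\frac12\big[P_{AC}(y|x)+P_{AC}(y|x-1)\big]$, where $P_{AC}(\cdot|-1)$ is the point mass at zero.

*Negative binomial counts* with known shape $r>0$ have probabilities $\frac{\Gamma(x+r)}{x!\,\Gamma(r)}p^r(1-p)^x$, with $\theta=1-p\in[0,1)$. As a function of $p$, the probability of $\{X\le x\}$ is the $\mathrm{Beta}(r,x+1)$ distribution function. Hence $P_F(y|x)=\frac12\big[q(y|x)+q(y|x-1)\big]$, where

$$q(y|x)=\frac{\Gamma(y+r)}{y!\,\Gamma(r)}\,\frac{B(2r,x+y+1)}{B(r,x+1)}$$

and $q(\cdot|-1)$ is the point mass at zero. This model is within one bit of the source for every mean and every level of overdispersion.

*Location families* $f(x-\theta)$ with $f$ log-concave. Here $P_F(y|x)$ is the density of $Y-X$ at $y-x$. The expected divergence is $h(Y-X)-h(X)$, and we recover (2).

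*Uniform sources* on $(0,\theta]$. Here $P_F(y|x)=x/(2\max(x,y)^2)$, with expected divergence exactly $\log2$.

We now show that the constant cannot be lowered, even for counts, and that two natural extensions fail. Parts (a) and (b) are conjugate-prior calculations of a familiar kind (compare [10]). Let $\psi$ be the digamma function and put $\eta(s)=\log\Gamma(s)-s\psi(s)+s$.

**Theorem 6** *Let $n,m\ge1$.*

*(a) For the uniform family, $R(n,m)\ge\log(1+m/n)$.*

*(b) For the negative binomial family with shape $r$, $R(n,m)\ge\eta(nr)-\eta((n+m)r)$. This bound tends to $\log(1+m/n)$ as $r\to0$.*

*(c) For the zero-inflated family $P_\lambda=\frac12\delta_0+\frac12\mathrm{Poisson}(\lambda)$, $R(n,1)=\infty$.*

Proof: (a) Let $\log\theta$ have an exponential prior with rate $\alpha$. After $j$ observations its posterior is a shifted exponential distribution with rate $\alpha+j$, whose entropy is $1-\log(\alpha+j)$. Thus

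$$I(\theta;Y^m|X^n)=\log\frac{\alpha+n+m}{\alpha+n}$$

Apply Theorem 2 and let $\alpha\to0$.

(b) Give $p$ a $\mathrm{Beta}(\alpha,\beta)$ prior. After $j$ observations the posterior is $\mathrm{Beta}(s,b)$ with $s=\alpha+jr$ and $b\ge\beta$. The posterior entropy of $\log p$ is

$$\log B(s,b)+s\big(\psi(s+b)-\psi(s)\big)+(b-1)\big(\psi(s+b)-\psi(b)\big)$$

This tends to $\eta(s)$ as $b\to\infty$. Letting $\beta\to\infty$ and then $\alpha\to0$ gives the bound. Its limit follows from $\eta(s)=1-\log s+o(1)$ as $s\to0$.

(c) With probability at least $2^{-n}$ all observations are zero. The model then returns a fixed distribution $Q_0$. For $A=[\lambda/2,\infty)$,

$$D_{KL}[P_\lambda\|Q_0]\ge P_\lambda(A)\log\frac1{Q_0(A)}-\log2$$

As $\lambda\to\infty$, $P_\lambda(A)\to\frac12$ and $Q_0(A)\to0$, so the right side diverges. □

By (b), no model has a worst case below $0.60$ bit for geometric counts, or below $0.88$ bit when $r=0.1$. The Poisson half bit thus does not survive overdispersion.

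The family in (c) is stochastically increasing in $\lambda$. It also lies in the two-parameter exponential family with statistics $x$ and $\mathbf 1\{x=0\}$. Neither of these two wider classes admits a finite bound at any sample size.

## 7. Larger Samples

### 7.1. Exponential Families

Consider densities $f_\theta(x)=e^{\theta x-A(\theta)}$ relative to an arbitrary $\sigma$-finite $\mu$, where $\Theta$ is any set on which $A$ is finite. Every one-parameter exponential family reduces to this form through its sufficient statistic. Let $R^*(n,m)$ be the supremum of $R(n,m)$ over all such families.

**Theorem 7** *For all $n,m\ge1$,*

$$\log\Big(1+\frac mn\Big)\le R^*(n,m)\le\Big\lceil\log_2\Big(1+\frac mn\Big)\Big\rceil\log2$$

*so the two bounds coincide whenever $1+m/n$ is a power of two. For $m\le n$ we also have $R^*(n,m)\le m\log2\,/\lfloor(n+m)/2\rfloor$. In particular,*

$$\log\Big(1+\frac1n\Big)\le R^*(n,1)\le\frac{2\log2}{n}$$

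Proof: The lower bound is Theorem 6(b). For the upper bounds, fix a finitely supported prior and write $I_j=I(\theta;X^j)$. By Theorem 2 it suffices to bound $I_{n+m}-I_n$.

The sum of $k$ observations is sufficient for them. Its distributions again form an exponential family, hence an ordered one. Applying (16) to the sums of two blocks of length $k$ gives

$$I_{2k}-I_k\le\log2 \tag{17}$$

Iterating (17) proves the first upper bound, since $I_j$ is nondecreasing.

The sequence $I_j$ is also concave. Indeed, conditional independence gives

$$I(\theta;X_{j+1}|X_1,\dots,X_j)\le I(\theta,X_1;X_{j+1}|X_2,\dots,X_j)=I(\theta;X_{j+1}|X_2,\dots,X_j) \tag{18}$$

For $m\le n$ take $k=\lfloor(n+m)/2\rfloor$, so that $1\le k\le n$ and $2k\le n+m$. Concavity and (17) yield

$$\frac{I_{n+m}-I_n}{m}\le\frac{I_{2k}-I_k}{k}\le\frac{\log2}{k}$$

□

### 7.2. Arbitrary Ordered Families

A sample from an ordered family need not have a one-dimensional sufficient statistic, so the proof of (17) does not apply. The rate $1/n$ still holds universally. We combine Theorem 5 with a covering argument in the tradition of [21,22].

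**Theorem 8** *Every ordered family satisfies $R(n,1)\le14/n$ for all $n\ge1$.*

Proof: For $n\le20$ this follows from $R(n,1)\le R(1,1)\le\log2$. Let $n\ge21$ and fix a finitely supported prior, whose support we take as $\Theta$. We must bound $I_{n+1}-I_n$.

We may assume that the observations take finitely many values, all with positive probability. First quantize them into finitely many intervals. This preserves (1), and each $I_j$ is recovered in the limit as the partition is refined. Then pass the interval's index through the channel with transition probabilities proportional to $e^{-N(x-y)^2}$. This preserves (1) by the Cauchy–Binet formula, and the channel tends to the identity as $N\to\infty$.

Let $b(\theta,\theta')=-\log\sum_x\sqrt{f_\theta(x)f_{\theta'}(x)}$. For $\theta_1\le\theta\le\theta_2$, the function $u=\sqrt{f_{\theta_1}/f_\theta}$ is nonincreasing and $v=\sqrt{f_{\theta_2}/f_\theta}$ is nondecreasing. Hence $E_\theta[uv]\le E_\theta u\,E_\theta v$, which says that

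$$b(\theta_1,\theta_2)\ge b(\theta_1,\theta)+b(\theta,\theta_2) \tag{19}$$

Put $k=\lceil n/2\rceil\ge11$ and $\varepsilon=1/k$. Let $t_1=\min\Theta$, and let $t_{c+1}$ be the least $\theta>t_c$ with $b(t_c,\theta)>\varepsilon$, for as long as one exists. These points divide $\Theta$ into consecutive cells, the $c$th starting at $t_c$. Let $C$ be the index of the cell containing $\theta$. By (18) and the chain rule,

$$(n+1-k)(I_{n+1}-I_n)\le I_{n+1}-I_k\le H(C|X^k)+(n+1-k)\,I(\theta;X_1|C) \tag{20}$$

*Information within a cell.* Let $\theta_1,\theta_2$ be the extreme members of the cell of $\theta$, and take $u,v$ as above. By (19), $E_\theta(1-u)+E_\theta(1-v)\le\varepsilon$, and both terms are nonnegative. Also $E_\theta(1-u)^2=2E_\theta(1-u)$, and likewise for $v$. So $\sigma=(u+v)/2$ satisfies

$$E_\theta(1-\sigma)\le\varepsilon/2,\qquad E_\theta(1-\sigma)^2\le\varepsilon$$

If $P_\theta(X\ge x)\ge\frac12$, monotonicity of $u$ gives $\frac12(1-u(x))_+^2\le2\varepsilon$. Otherwise $P_\theta(X\le x)\ge\frac12$, and the same bound holds for $v$. Thus $\sigma\ge\frac12-\sqrt\varepsilon>\frac16$ everywhere.

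For $\sigma\ge\frac16$ we have $-\log\sigma\le(1-\sigma)+\frac32(1-\sigma)^2$. To see this, note that the right side minus the left has derivative $(1-\sigma)(1/\sigma-3)$, is positive at $\frac16$ and vanishes at $1$.

The function $g=f_\theta\sigma^2=\frac14\big(\sqrt{f_{\theta_1}}+\sqrt{f_{\theta_2}}\big)^2$ depends only on the cell and has total mass at most one. Moreover $E_\theta\log(f_\theta/g)=-2E_\theta\log\sigma\le4\varepsilon$. Therefore

$$I(\theta;X_1|C)\le4\varepsilon\le8/n$$

*Uncertainty about the cell.* Let $\hat C$ maximize $L_c=\prod_{j\le k}f_{t_c}(X_j)$. Suppose $\theta$ lies in cell $c$, and let $l\ge1$. The event $\{L_{c-l}\ge L_c\}$ is decreasing in each observation. Stochastic ordering, Markov's inequality for $\sqrt{L_{c-l}/L_c}$, and (19) give

$$P_\theta(\hat C=c-l)\le P_{t_c}(L_{c-l}\ge L_c)\le e^{-k\,b(t_{c-l},t_c)}\le e^{-l}$$

Comparing with $t_{c+1}$ in the same way gives $P_\theta(\hat C=c+1+l)\le e^{-l}$. So the distance $\Delta$ from $\hat C$ to $\{C,C+1\}$ has mean at most $2\sum_l le^{-l}<2$. Its entropy is then at most $3\log3-2\log2$, the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $2$. Since $\hat C$, $\Delta$ and $\mathbf 1\{\hat C\le C\}$ determine $C$,

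$$H(C|X^k)\le3\log3-\log2<3$$

As $n+1-k\ge n/2$, inequality (20) gives $I_{n+1}-I_n\le6/n+8/n$. □

## 8. Discussion and Conclusion

The bounded divergence found in [2,3] for a single Poisson count is an instance of a general law. Theorems 5 and 6 give

$$\max_{\text{ordered families}}\ \min_Q\ \sup_\theta\ E_\theta\,D_{KL}\big[P_\theta\,\|\,Q(\cdot|X)\big]=1\text{ bit}$$

For complete families, the bound is achieved by a model that needs no prior and no tuning. It is the Audic–Claverie construction, read as a fiducial average and with a half correction at atoms. The model need not be minimax for a particular family, and for Poisson counts the Jeffreys prior has the guarantee of $0.52$ bit [6]. What cannot be improved is the guarantee over the whole class.

For larger samples, the worst case over one-parameter exponential families is now known exactly when $1+m/n$ is a power of two. For the next observation it is known up to a factor that tends to $2\log2\approx1.39$. Over all ordered families its order is $1/n$. We have not determined the best constants in these last two statements. The examples of Section 6 suggest that $R(n,m)\le\log(1+m/n)$ for every ordered family and all $n,m$, and we leave this as a conjecture.

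## Appendix A

We prove Theorem 2. For any prior, the average of $\mathcal E(\theta;Q)$ is minimized by the posterior predictive distribution, and the minimum is $I(\theta;Y^m|X^n)$. This gives the lower bound. Let $S$ be the supremum of these values over finitely supported priors. We may assume $S<\infty$.

Suppose first that $\Theta$ is finite. Consider the vectors in $\mathbb R^\Theta$ that dominate $(\mathcal E(\theta;Q))_\theta$ for some $Q$. They form a nonempty convex set, which is disjoint from the open convex set of vectors with all coordinates below $R(n,m)$. A separating hyperplane has a nonnegative normal. After normalization, this normal is a prior under which every $Q$ has average divergence at least $R(n,m)$. Hence $R(n,m)=S$.

For general $\Theta$, choose a probability measure $\nu$ equivalent to $\mu$, and let $\bar{\mathbb R}=[-\infty,\infty]$. The probability measures $M$ on $\bar{\mathbb R}^n\times\bar{\mathbb R}^m$ with first marginal $\nu^n$ form a weakly compact set $\mathcal M$. Each can be written as $M=\nu^n(dx)Q(dy|x)$. With $p_\theta=dP_\theta^n/d\nu^n$,

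$$\mathcal E(\theta;Q)=D_{KL}\big[P_\theta^{n}\otimes P_\theta^m\,\|\,p_\theta(x)M(dx,dy)\big]$$

The map $M\mapsto p_\theta M$ is weakly continuous on $\mathcal M$, because the first marginal is fixed and $p_\theta$ can be approximated in $L^1(\nu^n)$ by continuous functions. By lower semicontinuity of the divergence, the sets

$$\{M\in\mathcal M:\ \mathcal E(\theta;Q)\le S+\delta\},\qquad\theta\in\Theta,\ \delta>0$$

are closed. By the finite case they have the finite intersection property, so they have a common point. The corresponding $Q$ satisfies $\mathcal E(\theta;Q)\le S$ for all $\theta$. Moving any mass outside $\mathbb R^m$ to the origin does not increase the divergence. □
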